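# Collaborative Learning in General Graphs with a Corrupted Minority: Memory, Time, and the Crowd as a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-armed bandit played by anonymous finite-state agents on a graph, a fraction $\tau$ of whom are corrupted. Let $\Delta$ be the gap between the two best arms. The known bounded-memory algorithm tolerates only $\tau=O(\Delta)$ in the worst case, while an agent that ignores its peers needs $\Omega(\log(1/\Delta))$ bits. We determine the optimal memory for every fixed $0<\tau<1/2$. In a large population,
$$\Theta\big(\log K+\log\log(1/(\varepsilon\Delta))\big)$$
bits are necessary and sufficient for each honest agent to learn the best arm with probability $1-\varepsilon$. With memory of this order, the optimal exponent of $1/\Delta$ in the running time is $3$. Both results follow from identifying what a corrupted crowd provides, namely a clock. The adversary can erase what the messages say about the arms until the agents have begun to learn individually, but it cannot stop an honest majority from keeping time. The memory lower bound rests on a perturbation inequality for time-inhomogeneous Markov chains that is independent of the horizon and of the smallest transition probability.

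## 1 Introduction

Choosing repeatedly among options of unknown quality is commonly modeled as a stochastic *multi-armed bandit*. An agent pulls one of $K$ arms in each round, observes a random reward, and tries to settle on the arm with the largest mean. The task becomes harder as the gap $\Delta$ between the two largest means shrinks.

Limited memory makes this difficulty severe. A solitary automaton needs $\Omega(1/\Delta)$ states to favor the better of two nearly fair arms three quarters of the time in the long run [5], [6]. Collaboration removes the obstacle: a large group can learn the best arm although each member remembers only its current preference [1]–[3].

Corruption brings the obstacle back. Li et al. [1] run such dynamics on general graphs. For top means $p_1>p_2$, they show that the share of honest agents adopting the best arm drifts upward until it reaches $\alpha$, provided that the corrupted fraction satisfies
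$$\tau\le\frac{(1-\alpha)(p_1-p_2)}{(1-\alpha)p_1+\alpha p_2}.\tag{1}$$
For means near $1/2$ this tolerance is $O(\Delta)$. They ask how performance improves when agents can remember more. It is natural to expect that, for constant $\tau$, the lies overwhelm the signal and each agent must pay the solitary cost of $\log(1/\Delta)$ bits.

In this paper we show that the true cost is exponentially smaller. In our algorithm, agents use their peers only to keep a common schedule, which is far too long for any one of them to track. Each agent stores the counters of this schedule modulo its own random prime and repeats three stages:

- **Polling.** It samples peers and records whether their residues are zero.
- **Ticking.** It decides by majority which counters are zero and advances the schedule.
- **Adopting.** It performs the scheduled step of a private tournament among the arms.

For fixed $0<\tau<1/2$ and $0<\eta<1$, the algorithm uses $O(\log K+\log\log(1/(\varepsilon\Delta)))$ bits and $O(K\Delta^{-3-\eta}\log^2(K/\varepsilon))$ rounds, and each honest agent errs with probability at most $\varepsilon$. It runs on general graphs through the random walks of [1]. It also runs by direct neighbor sampling if degrees are at least logarithmic and at most a fraction $\tau$ of each neighborhood is corrupted.

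We prove three lower bounds for large populations. First, the memory is optimal up to a constant factor, even among protocols whose running time is an arbitrary function of $\Delta$. Second, finishing in $\Delta^{-3+\eta}$ rounds requires $\Omega(\log(1/\Delta))$ bits. Third, constant memory and polynomial time force $\tau\le\Delta\,\mathrm{polylog}(1/\Delta)$, so (1) is nearly optimal in that regime.

Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 presents the algorithm, Sec. 5 proves the upper and lower bounds, and Sec. 6 concludes. The perturbation inequality is proved in the Appendix.

## 2 Related Work

Celis et al. [2], Su et al. [3], and Lazarsfeld and Alistarh [4] analyze bandit dynamics for honest agents with very little memory. The closest work is [1], which adds general graphs and corruption. The robust cooperative algorithms of [7], [8] keep reward statistics and impose no memory constraint. To our knowledge, no earlier protocol uses $o(\log(1/\Delta))$ bits when $\tau$ is constant.

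Finite-memory inference is surveyed in [9]. Cover [10] showed that a free clock makes finite memory far more powerful. A clocked automaton is a read-once branching program, and its ability to detect a small bias is known as the *coin problem* [11]–[13]. Braverman, Garg and Zamir [13] found the exponent $3$ for that problem, using a recursive majority that needs no stack. Our tournament uses a variant of their construction, and our time lower bound invokes their theorem. Our contribution is to show that agents *without* a clock can build one under attack, and that the adversary can reduce collaboration to a clock.

Populations can simulate counter machines by spreading counters over the agents in unary [14], but this representation is not robust to lies. Busch and Kowalski [15] compute majority with a linear number of Byzantine agents, given an initial margin proportional to that number. In Byzantine synchronous counting [16], every node holds the entire counter. We instead combine Freivalds' prime fingerprints [17] with Minsky's encoding of stacks by counters [18].

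Our adversary makes two contaminated distributions coincide, as in Huber's robust testing [19]. The entrywise perturbation bounds of [20], [21] concern stationary distributions, whereas we need a bound at every time for time-varying chains. One step of our proof is inspired by the surprise bounds of Norris, Peres and Zhai [22].

## 3 System Model and Problem Description

The main notation is collected below.

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal N^\dagger$ | number of agents; set of corrupted agents |
| $K$, $\Delta$, $\varepsilon$ | number of arms; gap; error probability |
| $W$, $\kappa$ | sampling matrix; its largest entry |
| $m$, $T$ | number of states per agent; number of rounds |
| $\omega_i(r)$ | arm adopted by agent $i$ after round $r$ |

### 3.1 Multi-Agent Graph

The $N$ agents start together and proceed in synchronous rounds. Communication is described by a stochastic matrix $W$ with largest entry $\kappa$. In each round, agent $i$ draws a *source* $j\sim W(i,\cdot)$ independently of everything else. It receives one *token* from $j$ without learning who $j$ is. There are two main examples.

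*Neighbor sampling.* The source is a uniformly random neighbor. Then $1/\kappa$ is the minimum degree.

*Random-walk dissemination* [1]. On a connected non-bipartite graph, each agent sends a $\mathrm{Poisson}(2\ln N)$ number of tokens along Metropolis–Hastings walks of length $\ell$, with symmetric kernel $\Psi$. It then reads a uniformly chosen arrival, or its own token if none arrives. By Poisson thinning the choices are independent, with
$$W=(1-N^{-2})\Psi^\ell+N^{-2}I.$$
We take $\ell$ large enough that all entries are $(1+o(1))/N$. As in [1], corrupted agents here falsify their own tokens but obey the transport rules, and relay buffers are not charged to memory. Neighbor sampling needs neither convention.

### 3.2 Collaborative Learning

The arms are $a_1,\dots,a_K$. Each pull of $a_k$ gives an independent $\mathrm{Bernoulli}(p_k)$ reward. The mean of the best arm $a^*$ exceeds all others by at least $\Delta$. Throughout, $K\ge2$, $0<\Delta\le1/2$ and $0<\varepsilon\le1/4$.

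A protocol *learns in $T$ rounds* if, for every such instance, every adversary and every honest agent $i$,
$$\mathbb P\big(\omega_i(r)=a^*\text{ for all }r\ge T\big)\ge1-\varepsilon .$$
It *weakly learns in $T$ rounds* if, for every such instance and adversary, the expected fraction of honest agents with $\omega_i(T)=a^*$ is at least $3/4$. Learning implies weak learning.

### 3.3 Limited Memorization

All honest agents run the same randomized automaton with $m$ states, that is, $\log_2m$ bits. Initial states are i.i.d. The adoption is a function of the state, and an honest token is the sender's state at the start of the round.

An agent chooses an arm from its state and the token it received. It then chooses its next state from these data and the reward. The rules may use arbitrary real probabilities and may depend on $N,K,\Delta,\varepsilon,\tau$. As in [5], [6], they may not depend on the round number, so any counting must be paid for in memory.

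### 3.4 Adversary Model

A fixed proper subset $\mathcal N^\dagger$ of the agents is corrupted. When a source lies in $\mathcal N^\dagger$, the adversary chooses the token, knowing the instance, the receiver and the entire past. Our upper bound assumes $W(i,\mathcal N^\dagger)\le\tau$ for all honest $i$, and our lower bounds assume $W(i,\mathcal N^\dagger)\ge\tau$. In both cases $0<\tau<1/2$.

## 4 Our Collaborative Learning Algorithm

We describe the algorithm in Sec. 4.1 and record its basic invariant in Sec. 4.2. Unless stated otherwise, implicit constants depend only on $\tau$ and $\eta$.

### 4.1 Algorithm Details

We first describe a *scheduler* that issues commands to a *learner*, and then explain how the agents emulate the pair.

A scheduler is a deterministic machine with a finite control and $d$ nonnegative counters, initially zero. In one step it reads its control state and which counters are zero. It then updates the control, changes each counter by at most one, and issues a possibly empty command. It receives no input.

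Fix integers $L\ge6$ and $d\ge2$ such that
$$\frac{\ln(2L^3)}{\ln(L/3)}\cdot\frac d{d-1}\le3+\frac\eta2,\tag{2}$$
and put
$$D=\left\lceil\frac{\ln(1/\Delta)}{\ln(L/3)}\right\rceil,\qquad n_0=\lceil18\ln(2K/\varepsilon)\rceil .$$
A *slot* is a pair of integers $(u,j)$ with $0\le u<2L^2$, $|j|<L$ and $j\equiv u\pmod2$. There are $B\le2L^3$ slots. Consider the complete tree of height $D$ in which the children of each internal node are indexed by the slots, in order of increasing $u$.

**The scheduler.** For each challenger $a=a_2,\dots,a_K$, the scheduler makes $n_0$ depth-first traversals of this tree and then issues $\mathsf{decide}(a)$. Each traversal begins with $\mathsf{start}$ and ends with $\mathsf{score}$. On descending from a node of height $\ell$ into slot $(u,j)$, it issues $\mathsf{down}(\ell,j,a)$. On returning from that slot, it issues $\mathsf{up}(\ell,j)$.

**The learner.** The learner stores a champion $c$, initially $a_1$, a score, initially $0$, and a pair in $\{0,\dots,D\}\times\{-L,\dots,L\}$.

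A *duel* pulls one of $a$ and $c$, chosen uniformly. Its outcome is $+1$ if $a$ is pulled and succeeds, or if $c$ is pulled and fails. Otherwise it is $-1$. Its mean is $p_a-p_c$.

Let $\mathrm{val}(j)$ be the sign of $j$ if $|j|=L$, and a fresh fair sign otherwise. The commands act as follows.

- $\mathsf{start}$: set the pair to $(D,0)$.
- $\mathsf{down}(\ell,j,a)$: do nothing unless the pair is $(\ell,j)$. In that case, set it to $(\ell-1,0)$ if $\ell\ge2$. If $\ell=1$, play a duel with outcome $\xi$ and set the pair to $(0,L\xi)$.
- $\mathsf{up}(\ell,j)$: do nothing unless the pair is $(\ell-1,j')$ for some $j'$. In that case, set it to $(\ell,j+\mathrm{val}(j'))$.
- $\mathsf{score}$: if the pair is $(D,j)$ and $\mathrm{val}(j)=1$, add one to the score.
- $\mathsf{decide}(a)$: if the score exceeds $n_0/2$, set $c=a$. Reset the score.

**The agents.** Let $T_0$ be the number of steps after which the scheduler halts. Put
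$$g=\frac{1/2-\tau}3,\qquad s=\left\lceil\frac1{2g^2}\ln\frac{4dT_0}{g\varepsilon}\right\rceil,$$
and let $\mathcal P$ consist of the first $\lceil(2/g)\log_2T_0\rceil$ primes.

> **Algorithm 1** (at agent $i$).
> Draw $q_i$ uniformly from $\mathcal P$. Keep a learner, the scheduler's control state, and the $d$ counters modulo $q_i$. Until the control halts, repeat the following *epoch* of $s$ rounds.
>
> 1. **Polling.** For each counter, count how many of the epoch's $s$ tokens show residue zero.
> 2. **Ticking.** Regard a counter as zero exactly when its count exceeds $s/2$. Perform one scheduler step, updating the residues modulo $q_i$.
> 3. **Adopting.** Execute the resulting command on the learner and adopt its champion.

Stages 2 and 3 take place in the last round of the epoch. In rounds without a duel, the agent pulls its champion and ignores the reward. After halting, it keeps its state forever. Transitions that cannot occur in a correct run are defined arbitrarily.

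### 4.2 Discussion

The learner carries out a recursion of depth $D$ without a stack. It enters a child only when the slot matches its current position. It can therefore forget that position, because the scheduler will announce it again on the way up. This is the idea we take from [13].

Call the outcome of a duel a *value of height $0$*. For $\ell\ge1$, a *value of height $\ell$* is $\mathrm{val}(J)$. Here $J$ is the position after $2L^2$ steps of a walk that starts at $0$, is absorbed at $\pm L$, and has independent values of height $\ell-1$ as increments.

**Proposition 1.** *Suppose the learner holds $(\ell,0)$ when the traversal of a node of height $\ell\ge1$ begins. After all children of that node are traversed, it holds $(\ell,J)$, with $J$ distributed as above.*

*Proof.* We use induction on $\ell$. Suppose the learner holds $(\ell,j')$ when slot $(u,j)$ begins.

If $j'\ne j$, the opening command does not match. All later commands of this slot, including the closing one, act only on pairs of height below $\ell$, so the pair is unchanged. If $j'=j$, the learner returns with $(\ell,j+\xi)$, where $\xi$ is a fresh value of height $\ell-1$. This holds by definition when $\ell=1$ and by induction otherwise.

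After $u$ steps, an unabsorbed walk has the parity of $u$, so it matches exactly one slot $(u,\cdot)$. Its parity then changes, so it matches no further slot with that $u$. The positions $\pm L$ match no slot. ∎

## 5 Analysis

Secs. 5.1–5.3 establish the complexity, learnability and reliability of Algorithm 1. Sec. 5.4 proves the lower bounds.

### 5.1 Complexity

**Theorem 1.** *The scheduler can be implemented with $d$ counters and $T_0=O(Kn_0\Delta^{-3-\eta/2})$. Algorithm 1 then has*
$$\log_2m\le2\log_2K+O\Big(\log\log\frac K{\varepsilon\Delta}\Big),\qquad sT_0=O\Big(K\Delta^{-3-\eta}\log^2\frac K\varepsilon\Big).$$

*Proof.* The control stores the challenger, the traversal number, the current height and the current slot. The path from the root is a stack of at most $D$ digits in base $B$. Split it into $d-1$ blocks of at most $H=\lceil D/(d-1)\rceil$ digits, and store each block as an integer in one counter. The height determines which block is on top.

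A push multiplies that counter by $B$ and adds a digit. A pop divides it by $B$ and keeps the remainder in the control. Each operation is done by emptying the counter into the one spare counter at the appropriate rate and moving the result back. This takes $O(B^H)$ steps and a constant amount of additional control.

A traversal has $O(B^D)$ pushes and pops. Hence $T_0=O(Kn_0B^{D+H})$, and (2) gives the stated bound.

The control and the learner each have $O(Kn_0D)$ states. An agent also stores a prime, $d$ residues, $d$ counts and its position within the epoch. Each of these is at most polylogarithmic in $T_0/\varepsilon$. Finally, $s=O(\log(K/(\varepsilon\Delta)))$, which gives the time bound. ∎

### 5.2 Learnability

We first analyze a learner that receives the correct commands.

**Lemma 1.** *If $|p_a-p_c|\ge\Delta$, a value of height $D$ has the sign of $p_a-p_c$ with probability at least $2/3$.*

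*Proof.* By symmetry, assume $p_a>p_c$. Let $\beta_\ell$ be the mean of a value of height $\ell$, so $\beta_0\ge\Delta$. Consider a walk whose increments have mean $\beta=\beta_{\ell-1}>0$.

Reflection matches each path absorbed at $L$ with a path of the same length absorbed at $-L$. The ratio of their probabilities is $((1+\beta)/(1-\beta))^L$. So, given the absorption time, the final sign has mean $\tanh(L\operatorname{artanh}\beta)$, which we read as $1$ when $\beta=1$.

By Wald's identity and the subadditivity of $\tanh$, the mean absorption time is
$$\frac{L\tanh(L\operatorname{artanh}\beta)}{\beta}\le L^2 .$$
The walk is therefore absorbed within $2L^2$ steps with probability at least $1/2$. It follows that
$$\beta_\ell\ge\tfrac12\tanh(L\beta_{\ell-1})\ge\tfrac13\min\{L\beta_{\ell-1},1\}.$$
By induction, $\beta_\ell\ge\min\{(L/3)^\ell\Delta,1/3\}$. In particular $\beta_D\ge1/3$. ∎

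**Theorem 2.** *A learner that receives the scheduler's commands ends with champion $a^*$ with probability at least $1-\varepsilon/2$.*

*Proof.* Condition on the champion at the start of a comparison, and suppose that the champion or the challenger is $a^*$. By Proposition 1 and Lemma 1, the $n_0$ traversals independently favor $a^*$ with probability at least $2/3$. By Hoeffding's inequality, $a^*$ loses with probability at most $e^{-n_0/18}\le\varepsilon/(2K)$. Take a union bound over the $K-1$ comparisons. ∎

### 5.3 Reliability

We next show that the agents keep the schedule. The lemma holds for any scheduler with $d$ counters that halts after $T_0\ge2$ steps.

**Lemma 2.** *Suppose $W(i,\mathcal N^\dagger)\le\tau$ for every honest $i$, and*
$$\frac1\kappa\ge\frac2{g^2}\ln\frac{8NT_0}\varepsilon .\tag{3}$$
*Then each honest agent executes exactly the scheduler's $T_0$ steps with probability at least $1-\varepsilon/2$.*

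*Proof.* Suppose a random set $\mathcal U$ contains each agent independently with probability at most $g/2$. Since $\sum_jW(i,j)^2\le\kappa$, Hoeffding's inequality gives
$$\mathbb P\big(W(i,\mathcal U)>g\big)\le e^{-g^2/(2\kappa)}\le\frac\varepsilon{8NT_0}.\tag{4}$$

The true counter values lie in $\{0,\dots,T_0\}$. For $1\le v\le T_0$, let $\mathcal U_v$ be the set of honest agents whose prime divides $v$, and put $\mathcal U_0=\emptyset$. Since $v$ has at most $\log_2T_0$ prime divisors, (4) applies. Except with probability $\varepsilon/8$, we have $W(i,\mathcal U_v)\le g$ for all $i$ and $v$. Fix primes with this property.

We now *mark* some honest agents, starting with none. Consider an epoch and a counter whose true value in that epoch is $v$. Call a source *unreliable* for this counter if it is corrupted, was marked in an earlier epoch, or belongs to $\mathcal U_v$. Mark an agent permanently if, for some counter, at least $s/2$ of its draws in the epoch are unreliable.

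By induction on epochs, an unmarked agent has the correct control state and residues. Indeed, a reliable source shows residue zero exactly when $v=0$. All polls of an unmarked agent are therefore correct, whatever the adversary sends.

Suppose that, at the start of an epoch, the marked set has $W(i,\cdot)$-weight at most $g$ for every honest $i$. Each draw is then unreliable for a given counter with probability at most $\tau+2g=1/2-g$. Given the past, agents become marked independently, each with probability at most $\rho=de^{-2g^2s}$.

We may thus couple the process with i.i.d. $\mathrm{Bernoulli}(\rho)$ variables, one for each honest agent and epoch. In every epoch satisfying the weight condition, an agent becomes marked only if its variable equals $1$. Let $\mathcal U$ be the set of agents for which some variable equals $1$. Memberships in $\mathcal U$ are independent, with probability at most $T_0\rho\le g\varepsilon/4$.

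By (4), $W(i,\mathcal U)\le g$ for all $i$, except with probability $\varepsilon/8$. On this event, induction on epochs shows that the weight condition always holds and that all marked agents lie in $\mathcal U$. A given agent therefore fails with probability at most $\varepsilon/8+\varepsilon/8+\varepsilon/4$. ∎

**Theorem 3.** *Under the hypotheses of Lemma 2, Algorithm 1 learns in $O(K\Delta^{-3-\eta}\log^2(K/\varepsilon))$ rounds with $O(\log K+\log\log(1/(\varepsilon\Delta)))$ bits per agent.*

*Proof.* Draw in advance an agent's learner coins and its rewards for every epoch and arm. On the event of Lemma 2, the agent halts at round $sT_0$ with the champion that a correctly commanded learner obtains from these data. Apply Theorem 2, a union bound and Theorem 1. ∎

**Remark 1.** Algorithm 1 depends on neither $N$ nor the graph. For neighbor sampling, (3) asks only that the minimum degree be a sufficiently large multiple of $\log(NK/(\varepsilon\Delta))$. No expansion is needed. For random-walk dissemination, it asks that $N$ be a sufficiently large multiple of $\log(K/(\varepsilon\Delta))$. Taking $\varepsilon=N^{-2}$ makes *all* honest agents learn with probability at least $1-1/N$, using $O(\log K+\log\log(N/\Delta))$ bits.

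### 5.4 Optimality

Consider an arbitrary protocol with $m$ states and a time bound $T\ge2$. Throughout this subsection we assume
$$W(i,\mathcal N^\dagger)\ge\tau\ \text{ for all honest }i,\qquad\frac1\kappa\ge\frac{2m^2}{\tau^2}\ln(16NmT).\tag{5}$$
If $\kappa=O(1/N)$ and $m,\tau$ are fixed, the second condition holds for all large $N$ whenever $T=e^{o(N)}$.

We use two instances, indexed by $\theta=\pm1$:
$$p_1=\frac{1+\theta\Delta}2,\qquad p_2=\frac{1-\theta\Delta}2,\qquad p_k=\frac{1-\Delta}2\quad(k\ge3).$$
Let $A_z^\theta$ be an agent's transition matrix in instance $\theta$ when it receives token $z$. We write $\|\cdot\|$ for total variation distance.

The next theorem replaces the crowd by a signal that depends only on time.

**Theorem 4.** *Assume (5), and suppose the protocol weakly learns in $T$ rounds. Let $\mu_0$ be its initial distribution. There are $n\le T$ and token distributions $\nu_0,\dots,\nu_{n-1}$, independent of $\theta$ and with all entries at least $\tau/(2m)$, such that the matrices $P_t^\theta=\sum_z\nu_t(z)A_z^\theta$ satisfy*
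$$\big\|\mu_0P_0^+\cdots P_{n-1}^+-\mu_0P_0^-\cdots P_{n-1}^-\big\|>\tau/2 .$$

*Proof.* Put $\mu_0^\theta=\mu_0$. As long as $\|\mu_t^+-\mu_t^-\|\le\tau/2$, choose a distribution $\nu_t$ with
$$\nu_t(z)\ge(1-\tau)\max\{\mu_t^+(z),\mu_t^-(z)\}+\frac\tau{2m},\tag{6}$$
and set $\mu_{t+1}^\theta=\mu_t^\theta P_t^\theta$. Such a distribution exists because the right side sums to at most $(1-\tau)(1+\tau/2)+\tau/2\le1$. Suppose, for a contradiction, that $\|\mu_t^+-\mu_t^-\|\le\tau/2$ for all $t\le T$.

After round $t$, let $H_i(z)$ be the total $W(i,\cdot)$-weight of honest agents in state $z$. If $H_i\le\nu_t$ entrywise for every honest $i$, the adversary answers agent $i$ with an independent token from the distribution
$$\frac{\nu_t-H_i}{W(i,\mathcal N^\dagger)}.$$
Given the past, the tokens received in round $t+1$ are then i.i.d. with law $\nu_t$.

Until the inequality $H_i\le\nu_t$ first fails, the execution can therefore be coupled with an ideal one in which the honest agents are independent chains with marginals $\mu_t^\theta$. In the ideal execution, $\mathbb EH_i(z)\le(1-\tau)\mu_t^\theta(z)$. By (6), Hoeffding's inequality and (5), the probability of any failure before time $T$ is at most
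$$NmT\exp\Big(-\frac{\tau^2}{2m^2\kappa}\Big)\le\frac1{16}.$$

Weak learning now implies that the states adopting $a_1$ have mass at least $11/16$ under $\mu_T^+$ and at most $5/16$ under $\mu_T^-$. This contradicts $\|\mu_T^+-\mu_T^-\|\le1/4$. ∎

A perfect clock would allow constant memory, given enough time [10]. The clock in Theorem 4 is noisy, since every token always has probability at least $\tau/(2m)$. Two lemmas exploit this. Write $P\asymp_CR$ if $R/C\le P\le CR$ entrywise, where $C\ge1$.

**Lemma 3.** *Let $R$ be an absorbing finite Markov chain with $n$ nonabsorbing states. Let $(X_t)$ be a process whose conditional law of $X_{t+1}$, given the past, is always $\asymp_CR(X_t,\cdot)$. Then each absorption probability of $(X_t)$ is within a factor $C^{2n}$ of the corresponding probability for $R$.*

*Proof.* The allowed rows at each state form a polytope and have a common support. We thus have a Markov decision process with finitely many extreme actions, in which every policy is absorbed. The largest and smallest absorption probabilities are attained by time-homogeneous chains [23]. For such a chain, an absorption probability is a ratio of two sums over spanning forests, and each term is a product of $n$ transition probabilities [24, Ch. 6, §3]. Each sum is within a factor $C^n$ of its value for $R$. ∎

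**Lemma 4.** *Let $R,P_t,P_t'$ be stochastic $m\times m$ matrices. Suppose that $P_t\asymp_CR$, $P_t'\asymp_CR$ and $|P_t-P_t'|\le\delta\min\{P_t,P_t'\}$ entrywise for all $t$. Then, for every distribution $\mu$ and every $T\ge1$,*
$$\|\mu P_0\cdots P_{T-1}-\mu P_0'\cdots P_{T-1}'\|\le\delta\,(2mC)^{c_0m^4},$$
*where $c_0$ is an absolute constant.*

The proof is in the Appendix. The chain $R$ may be reducible or periodic, and may have arbitrarily small positive entries.

**Theorem 5.** *Assume (5). If the protocol weakly learns in $T$ rounds, then*
$$(8m^2/\tau)^{c_0m^4}\ge\frac\tau{8\Delta}.$$
*If it learns in $T$ rounds, then also $(4m/\tau)^{4m}\ge3/(4\varepsilon)$. Consequently, for fixed $\tau$, learning requires*
$$\log m=\Omega\big(\log K+\log\log(1/(\varepsilon\Delta))\big).$$

*Proof.* Let $A_z^0$ be the transition matrix on token $z$ when all means equal $1/2$. Put $R=\frac1m\sum_zA_z^0$ and $C=4m/\tau$. Each reward outcome has probability $(1\pm\Delta)/2$ in our instances, so
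$$(1-\Delta)A_z^0\le A_z^\theta\le(1+\Delta)A_z^0 .\tag{7}$$
Hence $\sum_z\nu(z)A_z^\theta\asymp_CR$ for every distribution $\nu$ whose entries are at least $\tau/(2m)$.

By (7), the matrices of Theorem 4 also satisfy $|P_t^+-P_t^-|\le4\Delta\min\{P_t^+,P_t^-\}$. Lemma 4 gives $\tau/2\le4\Delta(2mC)^{c_0m^4}$, which is the first claim.

For the second claim, let the adversary send uniformly random tokens. In either instance, the transition law of a fixed honest agent, given the whole past, is within a factor $C$ of the corresponding row of $R$. Stop this agent independently with probability $\lambda$ in each round, and record whether it adopts $a_2$. By Lemma 3, the probabilities of this event in the two instances differ by a factor of at most $C^{4m}$. As $\lambda\to0$, the probability is at least $3/4-o(1)$ for $\theta=-1$ and at most $\varepsilon+o(1)$ for $\theta=1$. This proves the second claim.

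Finally, $m\ge K$, because every arm must be adopted in some state. The three bounds together give the last claim. ∎

We turn to time and tolerance. A *branching program* of width $w$ and length $n$ is a deterministic $w$-state automaton that reads $n$ bits once, with transitions that may depend on the position. We use two published results.

- **(A)** [13] For every $c>1/3$ there is $c'>0$ with the following property for large $n$. If $\beta\le n^{-c}$ and a length-$n$ program distinguishes i.i.d. bits of mean $\frac12+\beta$ from those of mean $\frac12-\beta$ with success probability at least $2/3$, then its width is at least $n^{c'}$.
- **(B)** [12] There is an absolute constant $c_1$ such that the Boolean function $f$ computed by any width-$w$ program of length $n\ge2$ satisfies $\sum_{|S|=k}|\hat f(S)|\le(c_1\log n)^{wk}$ for all $k\ge1$.

**Theorem 6.** *Assume (5), and suppose the protocol weakly learns in $T$ rounds.*

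*(i) For fixed $\tau$ and $\eta$ and sufficiently small $\Delta$, if $T\le\Delta^{-3+\eta}$ then $m\ge\Delta^{-\Omega(1)}$.*

*(ii) For every $\tau$, we have $\tau\le8\Delta(c_1\log T)^m$.*

*Proof.* One step of the chain in Theorem 4 can be simulated from one bit of mean $(1+\theta\Delta)/2$. Use the bit as the reward of $a_1$ and its complement as the reward of $a_2$. All other randomness is independent of $\theta$, so by averaging it can be fixed without reducing the distinguishing gap. We obtain a program of width $m$ and length $T$ whose acceptance probabilities in the two instances differ by more than $\tau/2$.

(i) Run this program $O(\tau^{-2})$ times on fresh bits, and compare the number of acceptances with a threshold. The result has success probability at least $2/3$, width $O(m)$ and length $O(T)$. Pad it to length $n=\lfloor(2/\Delta)^{3-\eta/2}\rfloor$, and apply (A) with $\beta=\Delta/2$ and $c=1/(3-\eta/2)$.

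(ii) Put $x=\Delta(c_1\log T)^m$. The claim is trivial if $x>1/2$. Otherwise, the Fourier expansion and (B) bound the gap by $2\sum_{k\ge1}x^k\le4x$. ∎

**Corollary 1.** *Fix $0<\tau<1/2$. Consider complete graphs, or general graphs with random-walk dissemination, with $\lfloor\tau N\rfloor$ corrupted agents. Let $N\to\infty$ and allow $e^{o(N)}$ rounds. The least memory needed to learn is*
$$\Theta\big(\log K+\log\log(1/(\varepsilon\Delta))\big)\ \text{bits}.$$
*For fixed $K$ and $\varepsilon$, the infimum of the exponents $c$ for which learning is possible in $O(\Delta^{-c})$ rounds with $o(\log(1/\Delta))$ bits is $3$.*

*Proof.* Here $\kappa=O(1/N)$ and $W(i,\mathcal N^\dagger)\to\tau$ uniformly in $i$. Apply Theorem 3 with a parameter between $\tau$ and $1/2$, and Theorems 5 and 6(i) with parameter $\tau/2$. A protocol violating either lower bound has $m$ bounded independently of $N$, so (5) holds for large $N$. ∎

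**Remark 2.** Suppose $T$ is polynomial in $1/\Delta$. By Theorem 6(ii), constant memory can improve on the order $\Delta$ in (1) by at most a polylogarithmic factor. Moreover, $\Omega(\log\log(1/\Delta))$ bits are already needed when $\tau=\Delta^{1-c}$ for any fixed $0<c<1$. Tolerating that vanishing fraction thus costs the same order of memory as tolerating $49\%$.

## 6 Conclusion and Future Work

We have determined the memory needed to learn the best arm in the presence of a corrupted minority, and the exponent of the time needed with that memory. Collaboration reduces the dependence on the gap from $\log(1/\Delta)$ bits to $\log\log(1/\Delta)$ bits, and keeping time together is enough to obtain the whole saving.

Several questions remain open. Our polls need an honest majority, and we do not know the optimal memory for $\tau\ge1/2$. The algorithm also uses a common start, synchronous rounds and a known lower bound on the gap. Finally, we have not determined the leading constant in the memory or the optimal dependence of the time on $K$.

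## Appendix: Proof of Lemma 4

We bound the effect of each perturbed step by the probability that two copies of the chain separate at that step and stay apart. Lemma 5 reduces such fixed-time probabilities to stationary quantities, and Lemma 6 bounds those quantities. All implicit constants in this appendix are absolute.

For an irreducible finite chain $P$ with stationary law $\pi$, let $e(u,v)$ be the probability, starting from $u$, of reaching $v\ne u$ before returning to $u$. We use two standard facts, neither of which needs reversibility [25, Ch. 2].

- **(F1)** Suppose a possibly randomized stopping time $\sigma$ has finite mean and brings the chain back to its starting state. Then the expected number of visits to $x$ before $\sigma$ is $\pi(x)\mathbb E\sigma$.
- **(F2)** The mean commute time between $u$ and $v$ is $1/(\pi(u)e(u,v))$. Hence $\pi(u)e(u,v)=\pi(v)e(v,u)$. Also, the mean hitting time of $v$ from $u$ is at most the reciprocal of the *flow* $\pi(u)P(u,v)$.

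**Lemma 5.** *Let $R$ be irreducible on $n$ states, with stationary law $\pi$. Let $(Y_t)$ be a time-inhomogeneous Markov chain that starts at a state $o$ and whose kernels are all $\asymp_CR$. For $a\ne o$ and $T\ge1$,*
$$\mathbb P\big(Y_T=a,\ Y_t\ne o\text{ for }1\le t\le T\big)\le(nC^{2n})^{2n}\,\frac{\pi(a)}{T\pi(o)} .$$

*Proof.* Put $\Lambda=C^{2n}$, and let $e$ refer to $R$. By Lemma 3, the corresponding escape probabilities of $Y$ are within a factor $\Lambda$ of $e$, at every starting time. So if $Y$ is at $u$ at some time, the probability that it visits $v$ at least $k/n$ times before returning to $u$ is at most
$$F_{uv}(k)=\Lambda e(u,v)\big(1-e(v,u)/\Lambda\big)^{\lceil k/n\rceil-1}.$$
This function is nonincreasing in $k$, and by (F2),
$$\sum_{k\ge1}F_{uv}(k)=n\Lambda^2\frac{\pi(v)}{\pi(u)}.\tag{8}$$

Take a path in the event of the lemma, and put $t_0=0$ and $v_0=o$. While $t_j<T$, let $v_{j+1}$ be a most frequent state in $(t_j,T]$, and let $t_{j+1}$ be its last occurrence in that interval. The state $v_j$ never occurs in $(t_j,T]$. Hence the $v_j$ are distinct, and the procedure ends with $t_r=T$ and $v_r=a$ for some $r<n$.

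During $(t_j,t_{j+1}]$, the path avoids $v_j$ and visits $v_{j+1}$ at least $(T-t_j)/n$ times. For prescribed values of all the $v_j$ and $t_j$, the Markov property at these fixed times bounds the probability by
$$\prod_{j=0}^{r-1}F_{v_jv_{j+1}}(T-t_j).$$
The first factor is at most $T^{-1}\sum_kF_{v_0v_1}(k)$, by monotonicity. Sum the other factors over $t_1,\dots,t_{r-1}$ using (8). The ratios telescope, giving at most $(n\Lambda^2)^r\pi(a)/(T\pi(o))$. There are at most $n^n$ sequences $(v_j)$, and the lemma follows. ∎

**Lemma 6.** *Let $Q$ be irreducible on at most $m$ states, with stationary law $\pi$. Let $h(y,z)$ be the mean meeting time of independent copies started at $y$ and $z$, with $h(y,y)=0$. Then, summing over triples of positive weight,*
$$\sum_{x,y,z}\pi(x)Q(x,y)Q(x,z)\,h(y,z)\le(2m)^{O(m^2)}.$$

*Proof.* The stationary flow is a circulation. Decompose it into simple directed cycles $\Gamma_1,\dots,\Gamma_J$, loops allowed, with $J\le m^2$ and weights $w_1\ge\dots\ge w_J>0$. A step from $x$ can be generated by choosing a *label* $k$ with $x\in\Gamma_k$, with probability $w_k/\pi(x)$, and following $\Gamma_k$.

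Let $G_\ell=\Gamma_1\cup\dots\cup\Gamma_\ell$. Its components are strongly connected. Write $y\sim_\ell z$ if $y=z$, or if walks of equal length in $G_\ell$ lead from $y$ and $z$ to a common vertex. For distinct states, this means that they lie in the same cyclic class of the same component. Thus, if $y\sim_\ell z$ and both take a step in $G_k$ with $k\ge\ell$, their successors are related by $\sim_k$.

Put $h_\ell=\max_{y\sim_\ell z}h(y,z)$. We claim that
$$w_\ell h_\ell\le2m^5+6m^6\sum_{k>\ell}w_kh_k.\tag{9}$$
To prove this, fix distinct states $y\sim_\ell z$ in a component $A$ of $G_\ell$.

*Step 1: the chain restricted to labels at most $\ell$.* For $x\in A$, put
$$\pi'(x)=\sum_{k\le\ell:\,x\in\Gamma_k}w_k,\qquad Z=\sum_{x\in A}\pi'(x)\le1 .$$
Let $Q'$ choose among these labels with probabilities $w_k/\pi'(x)$. Its stationary law is $\pi'/Z$, and each of its edges has flow at least $w_\ell/Z$. By (F2), all its mean hitting times are at most $mZ/w_\ell$.

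Two independent copies of $Q'$ form an irreducible chain on the pairs that lie in a common cyclic class. The stationary probability of such a pair $(x,x')$ is at least $\pi'(x)\pi'(x')/Z^2$.

Let $\Gamma$ be the heaviest of the cycles forming $A$. Its weight is at least $Z/m^3$. Wait until the first copy reaches a fixed vertex $c\in\Gamma$. The second copy is then at some $z'\sim_\ell c$. Since the period of $A$ divides $|\Gamma|$, some walk in $G_\ell$ from $z'$ to $c$ has length divisible by $|\Gamma|$.

Pair this walk with repeated tours of $\Gamma$. We obtain a path from $(c,z')$ to $(c,c)$ whose edges all have flow at least $w_\ell/(m^3Z)$. After erasing loops, it has at most $m^2$ edges. By (F2), the meeting time $\sigma$ of the two copies of $Q'$ satisfies
$$\mathbb E\sigma\le2m^5Z/w_\ell .$$
Continue either copy after $\sigma$ until it is back at its start. By (F1), its expected number of visits to $x$ before $\sigma$ is at most $3m^5\pi'(x)/w_\ell$.

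*Step 2: the remaining labels.* Couple two copies of $Q$ with the copies of $Q'$ until they meet or draw a label above $\ell$. This takes at most $2m^5/w_\ell$ steps on average.

At $x$, a label $k>\ell$ is drawn with probability at most $w_k/\pi'(x)$. Summing over the two copies and over $x$, the probability that the coupling ends with a step whose larger label is $k$ is at most $6m^6w_k/w_\ell$. After such a step the copies are related by $\sim_k$, so the remaining mean meeting time is at most $h_k$. This proves (9).

*Step 3: summation.* Downward induction in (9) gives $w_\ell h_\ell\le2m^5(1+6m^6)^{J-\ell}$. Write the sum in the lemma as a sum over $x$ and two labels at $x$. Labels $k\le\ell$ lead to successors related by $\sim_\ell$, and contribute at most
$$\frac{w_kw_\ell}{\pi(x)}h_\ell\le w_\ell h_\ell .$$
There are at most $mJ^2$ terms, which proves the lemma. ∎

*Proof of Lemma 4.* By convexity we may assume that $\mu$ is concentrated at one state $x_0$. Discard the states that are not reachable from $x_0$ under $R$.

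For $u\in[0,1]$, let $(X_t)$ be the chain with kernels $S_t=(1-u)P_t+uP_t'$. Then $S_t\asymp_CR$ and $|P_t'-P_t|\le\delta S_t$. Fix a set $E$ of states, and put $f_t(x)=(S_t\cdots S_{T-1}\mathbf 1_E)(x)$. The rows of $P_t'-P_t$ sum to zero, so
$$\frac{d}{du}\mathbb P(X_T\in E)=\sum_{t<T}\sum_{x,y}\mathbb P(X_t=x)\,(P_t'-P_t)(x,y)\,\big(f_{t+1}(y)-f_t(x)\big).$$

Let $d_t$ be the probability that two copies of $X$, identical through time $t$ and independent afterwards, differ at every time in $(t,T]$. We have $f_t(x)=\sum_zS_t(x,z)f_{t+1}(z)$. By coupling, $|f_{t+1}(y)-f_{t+1}(z)|$ is at most the probability that independent copies started at $y$ and $z$ at time $t+1$ have not met by time $T$. Therefore
$$\Big|\frac d{du}\mathbb P(X_T\in E)\Big|\le\delta\sum_{t<T}d_t.\tag{10}$$

To bound the sum, put $\lambda=1/(T+1)$ and $\gamma=1-\lambda$. Define a chain $Y$ whose states are a new state $o$, the original states, and the ordered pairs of distinct original states. There are at most $m^2+1$ of them. The chain starts at $o$, and from $o$ it always moves to $x_0$. Its other transitions from time $t+1$ to time $t+2$ are
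$$\begin{aligned}
x&\to y&&\text{with probability }\gamma\,S_t(x,y),\\
x&\to(y,z)&&\text{with probability }\lambda\gamma^2S_t(x,y)S_t(x,z),\\
(y,z)&\to(y',z')&&\text{with probability }\gamma^2S_t(y,y')S_t(z,z').
\end{aligned}$$
We take $S_t=R$ for $t$ outside $\{0,\dots,T-1\}$. All remaining probability goes to $o$. From $x$ and from $(y,z)$, respectively, this remainder equals
$$\lambda(1-\gamma^2)+\lambda\gamma^2\sum_vS_t(x,v)^2\qquad\text{and}\qquad1-\gamma^2+\gamma^2\sum_vS_t(y,v)S_t(z,v).$$

Let $\tilde R$ be the same construction with $R$ in place of every $S_t$. All entries are polynomials of degree at most two in the entries of $S_t$, with nonnegative coefficients. So every kernel of $Y$ is $\asymp_{C^2}\tilde R$. On the states reachable from $o$, the chain $\tilde R$ is irreducible. Let $\tilde\pi$ be its stationary law.

The probability that $Y$ is at a pair at time $T+1$, without having returned to $o$, is
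$$\sum_{t<T}\gamma^t\lambda\gamma^{2(T-t)}d_t\ \ge\ e^{-2}\lambda\sum_{t<T}d_t .$$
Apply Lemma 5 with horizon $T+1=1/\lambda$ and sum over the pairs. This gives
$$\sum_{t<T}d_t\le(2mC)^{O(m^4)}\,\frac{\tilde\pi(\text{pairs})}{\tilde\pi(o)}.\tag{11}$$

By (F1), the last ratio is the mean time that $\tilde R$ spends at pairs during one excursion from $o$. To bound it, put
$$Q(x,y)=\gamma R(x,y)+\lambda\mathbf 1\{y=x_0\}.$$
This chain is irreducible, with stationary law $\pi(x)=\lambda\sum_{t\ge0}\gamma^tR^t(x_0,x)$.

An excursion of $\tilde R$ visits the original state $x$ an average of $\pi(x)/\lambda$ times. Once it enters the pair $(y,z)$, its mean remaining time at pairs is at most the meeting time $h(y,z)$ of $Q$, because $\gamma R\le Q$ entrywise. By Lemma 6,
$$\frac{\tilde\pi(\text{pairs})}{\tilde\pi(o)}\le\sum_{x,y,z}\pi(x)Q(x,y)Q(x,z)\,h(y,z)\le(2m)^{O(m^2)}.$$
Substitute this into (11) and then into (10). Integrating over $u\in[0,1]$ and maximizing over $E$ proves the lemma. ∎
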